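\documentclass[letterpaper,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\ARL}{ARL}
\DeclareMathOperator{\WDD}{WDD}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Exactly Minimax Robust Sequential Change-Point Detection by State-Dependent Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential change-point detection when the distributions before and after the change are known only up to uncertainty sets. For Gaussian data with fixed parameters in convex sets, Cao and Xie built CUSUM procedures by convex optimization and bounded their delay asymptotically. We allow the distribution to move within its uncertainty set at every step, and we solve Lorden's minimax problem for this model exactly. The solution holds at every false-alarm level and for general convex classes of densities, with no stochastic boundedness condition. For compact classes of positive densities it is a CUSUM whose least favorable pair depends on the current value of the statistic. Its delay is asymptotically less than half of the bound of Cao and Xie. For covariance changes we also give a finite-dimensional convex program whose delay is asymptotically within a dimension-free factor of the optimum.
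\end{abstract}

\section{Introduction}

Monitoring a production line or a sensor network calls for an alarm that follows a change in the data quickly and is rarely raised otherwise. When both distributions are known, the CUSUM procedure \cite{page} minimizes Lorden's worst-case expected detection delay (EDD) for a given average run length (ARL). Lorden \cite{lorden} proved this asymptotically and Moustakides \cite{moustakides} proved it exactly.

When the distributions are uncertain, the usual approach follows Huber \cite{huber}: select one pair of least favorable distributions (LFDs) and run the CUSUM for that pair. This is exactly minimax under joint stochastic boundedness (JSB) \cite{uvm}, and conditions of the same kind give results for non-stationary data \cite{hou}. A weaker condition gives first-order minimaxity \cite{molloy,xlv}. For general composite classes, e-detectors control the ARL under dependence \cite{shin}, and sharp first-order delays for i.i.d.\ data were obtained recently in \cite{ram,ramdas}.

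Stochastic boundedness is a strong requirement for multivariate data. Cao and Xie \cite{cx} avoided it by using the detectors of \cite{gjn}, which are computed by convex optimization. For Gaussian observations with parameters in convex sets, their main results give a procedure with ARL at least $\gamma$ and worst-case delay at most
\begin{equation}\label{cx}
\frac{\log\gamma}{1-\epsilon^*}\,(1+o(1)),
\end{equation}
where $\epsilon^*$ is the risk of the detector. They do not identify the best procedure.

In this paper, we find the best procedure under weaker assumptions on the data. The observations need not be Gaussian, independent or identically distributed. We require only that each conditional density lie in a convex uncertainty class. The minimax delay is then determined exactly by a fixed-point equation for a concave function of one variable (Theorem~\ref{thm:exact}). The minimax procedure is a CUSUM that selects its LFDs anew at each step by a convex program (Theorem~\ref{thm:cusum}). This reselection is needed: in the example of Section~\ref{sec:ex}, no CUSUM with a fixed score, and no mixture or generalized likelihood ratio CUSUM, is minimax. Theorems~\ref{thm:edd} and~\ref{thm:cov} give explicit delay bounds. All our guarantees also hold in the fixed-parameter model of \cite{cx}. Within that smaller model we claim exact optimality only for the mean change.

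The closest idea we know is due to Fau\ss, Zoubir and Poor \cite{fauss}. They gave sufficient conditions for minimax sequential \emph{hypothesis tests} in terms of data-dependent LFDs that optimize an $f$-dissimilarity. Lorden's criterion differs in imposing a constraint at every time and every history. We combine these constraints with the weights used for a known pair by Moustakides \cite{moustakides} and Ritov \cite{ritov}. The use of a promised value as the state variable comes from dynamic contract theory \cite{spear}.

\section{Formulation}

\subsection{General setup}

The observations $\xi_1,\xi_2,\dots$ lie in a standard Borel space $\mathcal X$ with a $\sigma$-finite measure $m$. Throughout, $\cP_0$ and $\cP_1$ are convex sets of probability densities with respect to $m$, and at least one pair $p^\circ\in\cP_0$, $q^\circ\in\cP_1$ is mutually absolutely continuous. We write $\E_p[f]=\int fp\,dm$. The letters $p$ and $q$ range over $\cP_0$ and $\cP_1$.

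To allow randomization, each $\xi_t$ comes with a variable $\zeta_t$ that is uniform on $[0,1]$ and independent of $\xi_t$ and the past. Let $\cF_t=\sigma(\xi_i,\zeta_i:i\le t)$. A procedure is a stopping time $T\ge1$ of this filtration.

For a change-point $k\in\{1,2,\dots,\infty\}$, let $\mathfrak P_k$ be the set of laws under which the conditional density of $\xi_t$ given $\cF_{t-1}$ lies in $\cP_0$ for $t<k$ and in $\cP_1$ for $t\ge k$. This density may be any measurable function of the past. Define
\[
\ARL(T)=\inf_{\PP\in\mathfrak P_\infty}\E[T],\qquad
\WDD(T)=\sup_{1\le k<\infty}\ \sup_{\PP\in\mathfrak P_k}\ \esssup\ \E[(T-k+1)^+\mid\cF_{k-1}].
\]
The problem is to determine
\begin{equation}\label{problem}
V(\gamma)=\inf\{\WDD(T):\ARL(T)\ge\gamma\},\qquad\gamma>1.
\end{equation}
A procedure attaining the infimum is called minimax at level $\gamma$. The following two settings are taken from \cite{cx}.

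{\it Mean change:} For $\chi=0,1$, let $\cP_\chi$ consist of all mixtures of the laws $\cN(\mu,\Sigma)$ with $\mu\in\cM_\chi\subset\mathbb R^d$, where $\Sigma\succ0$ is known.

{\it Covariance matrix change:} Let $\cP_\chi$ consist of all mixtures of the laws $\cN(\mu,\Theta)$ with $\mu\in\cM_\chi$ and $\Theta\in\cU_\chi$. Here $\cM_\chi$ is compact and $\cU_\chi$ is a compact set of positive definite matrices. We call these \emph{compact Gaussian classes}.

Taking mixtures means that the parameter may be constant, time-varying, random, or chosen by an adversary who sees the past. The problem in \cite{cx} admits only parameters that are constant before and after the change. We denote its value by $V_{\rm fix}(\gamma)$, so that $V_{\rm fix}\le V$.

\section{Main results}

\subsection{Robust procedure for general convex classes}

Fix a target delay $D>1$. The procedure keeps a \emph{budget} $y\le D$, which is a promise that it will stop within $y$ further observations on average if they are post-change. We look for the largest ARL $v(y)$ compatible with this promise.

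Let $\cV$ be the set of continuous, concave, nondecreasing functions on $[0,D]$ that vanish at $0$. Let $\Psi$ be the set of measurable maps $\psi:\mathcal X\to[0,D]$; the value $\psi(x)$ is the budget left after observing $x$. For $v\in\cV$ and $y\ge1$, consider the convex program
\begin{equation}\label{C}
\cC v(y)=1+\max\Big\{\inf_p\E_p[v(\psi)]:\ \psi\in\Psi,\ \sup_q\E_q[\psi]\le y-1\Big\},
\end{equation}
and let $\psi_y$ be a maximizer. Let $\cT v$ be the least concave function on $[0,D]$ that vanishes at $0$ and dominates $\cC v$ on $[1,D]$. If $y^\circ$ maximizes $\cC v(y)/y$ over $[1,D]$, then
\begin{equation}\label{T}
\cT v(u)=\frac uy\,\cC v(y),\qquad y=u\vee y^\circ .
\end{equation}
Lemma~\ref{lem:op} in the Appendix justifies these definitions. The procedure associated with $v$ starts from $Y_0=D$ and is given by
\begin{equation}\label{rule}
U_t=\psi_{Y_{t-1}}(\xi_t),\qquad Y_t=U_t\vee y^\circ,\qquad T_v=\inf\{t\ge1:\zeta_t>U_t/Y_t\}.
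\end{equation}

\begin{theorem}[ARL and exact optimality]\label{thm:exact}
For every $D>1$, the equation $v=\cT v$ has exactly one solution in $\cV$. Put $\Gamma(D)=v(D)$.
\begin{enumerate}
\item[(i)] For all $n\ge1$, $\ \big(1-(1-1/\Gamma(D))^n\big)v\le\cT^n0\le v$.
\item[(ii)] $\Gamma$ is a continuous, strictly increasing bijection of $(1,\infty)$ onto itself.
\item[(iii)] $\ARL(T_v)=\Gamma(D)$ and $\WDD(T_v)=D$. Every procedure $T$ with $\ARL(T)\ge\Gamma(D)$ has $\WDD(T)\ge D$.
\end{enumerate}
Hence $V(\gamma)=\Gamma^{-1}(\gamma)$ for every $\gamma>1$, and $T_v$ with $D=\Gamma^{-1}(\gamma)$ is minimax.
\end{theorem}

\begin{remark}\label{rem:grid}
The iteration can be run on a grid $1=y_0<\dots<y_N=D$ with $y_{j+1}\le(1+h)y_j$. Let $\cT_hf$ be the least concave majorant of the points $(0,0)$ and $(y_j,\cC f(y_j))$. With $\gamma=\Gamma(D)$, the procedure associated with $f=\cT_h^n0$ has $\WDD(T_f)\le D$ and $\ARL(T_f)\ge(1-e^{-n/\gamma}-h\gamma)\gamma$. The state is one-dimensional for every $\mathcal X$. For continuous observations, however, (\ref{C}) is an infinite-dimensional program.
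\end{remark}

Next, we show that the solution is a CUSUM. Let $v$ be the fixed point and put $w(\lambda)=\max_{0\le u\le D}\{v(u)-\lambda u\}$. For $s\ge0$, consider
\begin{equation}\label{lfd}
\text{minimize}\quad F_s(p,q)=\E_p\big[w(sq/p)\big]\quad\text{over }p\in\cP_0,\ q\in\cP_1 .
\end{equation}
Since $w$ is convex, $F_s$ is an $f$-divergence up to a constant, and (\ref{lfd}) is a convex program. Let $a$ be any supergradient of $\cC v$ at $D$, and let $b=\log(v(1)/a)$. Given solutions $(p_s,q_s)$ of (\ref{lfd}), define $W_0=0$ and
\begin{equation}\label{W}
W_t=W_{t-1}^++\log\frac{q_s(\xi_t)}{p_s(\xi_t)},\qquad s=a\exp(W_{t-1}^+).
\end{equation}

\begin{theorem}[CUSUM form and uniqueness]\label{thm:cusum}
Suppose that the densities in $\cP_0$ are positive and that $(p_s,q_s)_{s\ge a}$ is a measurable family of solutions of (\ref{lfd}). Then $b\le\log\Gamma(D)$, and every procedure $T$ that is minimax at level $\Gamma(D)$ satisfies
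\[
\inf\{t\ge1:W_t\ge b\}\ \le\ T\ \le\ \inf\{t\ge1:W_t>b\}
\]
almost surely under every law in every $\mathfrak P_k$. If the level sets of each $q_s/p_s$ are $m$-null, the two bounds agree almost surely, and this CUSUM is the unique minimax procedure.

A measurable family of solutions exists whenever $\cP_0$ and $\cP_1$ are compact in $L^1(m)$. All the hypotheses hold for disjoint compact Gaussian classes.
\end{theorem}

\begin{remark}
For two singletons this is the optimality theorem of \cite{moustakides}. Under JSB one pair solves (\ref{lfd}) for every $s$ (see the proof of Corollary~\ref{cor:mean}), and (\ref{W}) becomes the robust CUSUM of \cite{uvm}. In general the divergence to be minimized depends on how far the statistic is from the threshold, and so do the LFDs.
\end{remark}

We now compare the minimax delay with (\ref{cx}). A detector $\phi:\mathcal X\to\mathbb R$ has risk at most $\epsilon$ if $\E_p[e^{-\phi}]\le\epsilon$ and $\E_q[e^{\phi}]\le\epsilon$ for all $p$ and $q$. The linear and quadratic detectors of \cite{cx} satisfy these inequalities with $\epsilon=\epsilon^*$ for the Gaussian laws, and therefore for their mixtures.

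\begin{theorem}[EDD]\label{thm:edd}
(i) If some detector has risk at most $\epsilon<1$, then for every $\gamma>1$,
\[
V(\gamma)\le1+\frac{1+\log\gamma}{2\log(1/\epsilon)}.
\]
(ii) For disjoint compact Gaussian classes, $V(\gamma)=(\log\gamma)/K+O(1)$ as $\gamma\to\infty$, where $K=\min_{p,q}\KL(q\|p)$.
\end{theorem}

\begin{remark}
Because $2\log(1/\epsilon^*)>2(1-\epsilon^*)$, the leading term in (i) is less than half of (\ref{cx}), and their ratio tends to $0$ with $\epsilon^*$. Part (ii) gives the exact coefficient. The same divergence governs first-order results in \cite{molloy} and adversarial hypothesis testing in \cite{brandao}.
\end{remark}

\subsection{Robust procedure for a change in the mean}

\begin{corollary}\label{cor:mean}
Let $\cM_0$ and $\cM_1$ be convex, and suppose that $(\mu_0^*,\mu_1^*)$ attains their Mahalanobis distance $\Delta>0$. Then $\cN(\mu_0^*,\Sigma)$ and $\cN(\mu_1^*,\Sigma)$ solve (\ref{lfd}) for every $s$. The CUSUM for this pair with threshold $b$ is the unique minimax procedure, and
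\[
V(\gamma)=V_{\rm fix}(\gamma)=2\Delta^{-2}\log\gamma+O(1).
\]
\end{corollary}

\begin{remark}
Up to its threshold, this is the mean-change procedure of \cite{cx}. Its optimality for fixed parameters also follows from \cite{uvm}, since the ordering needed there concerns only the scalar log-likelihood ratio. Theorem~\ref{thm:exact} covers nonconvex $\cM_0$ and $\cM_1$ as well, for example a shift in an unknown subset of sensors.
\end{remark}

\subsection{Robust procedure for a change in the covariance}

Theorem~\ref{thm:cusum} gives the minimax procedure for a covariance change, but (\ref{lfd}) ranges over mixing distributions. We therefore add a finite-dimensional program with a guarantee relative to the optimum.

Let the means be zero, and let $\cU_0$ and $\cU_1$ be disjoint convex compact sets of positive definite matrices. Choose coordinates and $\rho\ge1$ so that $\rho^{-1}I\preceq\Theta\preceq I$ on $\cU_0$. No such condition is placed on $\cU_1$. Define
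\begin{equation}\label{J}
J=\max_{\Omega\succ0}\ \frac12\Big[\min_{\Theta_0\in\cU_0}\Tr(\Theta_0\log\Omega)+\min_{\Theta_1\in\cU_1}\Tr\big(\Theta_1(I-\Omega)\big)\Big].
\end{equation}
The objective is concave, because the matrix logarithm is operator concave. For two singletons it is a form of the variational expression for measured relative entropy \cite{berta}. A maximizer $\Omega$ gives the quadratic score
\begin{equation}\label{score}
\ell(\xi)=\tfrac12\xi^T(I-\Omega)\xi+\tfrac12\min_{\Theta_0\in\cU_0}\Tr(\Theta_0\log\Omega).
\end{equation}
For any score $\ell$, write $S_\ell=\inf\{t\ge1:\max_{k\le t}\sum_{i=k}^t\ell(\xi_i)\ge\log\gamma\}$. Let $K_{\rm fix}$ be the minimum of $\KL(\cN(0,\Theta_1)\|\cN(0,\Theta_0))$ over $\cU_0\times\cU_1$.

\begin{theorem}[ARL and EDD]\label{thm:cov}
The score (\ref{score}) gives $\ARL(S_\ell)\ge\gamma$ and $\WDD(S_\ell)\le(\log\gamma)/J+O(1)$. Moreover,
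\[
K_{\rm fix}/\rho\ \le\ J\ \le\ K\ \le\ K_{\rm fix}.
\]
For each $\rho>1$, the supremum of $K_{\rm fix}/K$ over all dimensions and all such sets equals $\rho$.
\end{theorem}

\begin{remark}
Lorden's lower bound \cite{lorden} gives $V_{\rm fix}(\gamma)\ge(1+o(1))(\log\gamma)/K_{\rm fix}$. So $S_\ell$ is asymptotically within a factor $\rho$ of the optimum of the fixed-parameter problem, in every dimension. The covariance results of \cite{cx} contain no comparison with the optimum. By Theorem~\ref{thm:edd}(ii), no procedure that tolerates varying covariances can guarantee a smaller multiple of $(\log\gamma)/K_{\rm fix}$ for all such sets.
\end{remark}

\section{Numerical example}\label{sec:ex}

The following example can be checked by hand. Let $\mathcal X=\{0,1,2,3\}$, $\cP_0=\{p\}$ and $\cP_1=\{q^\theta:0.02\le\theta\le0.08\}$, where
\[
p=(0.68,\ 0.025,\ 0.275,\ 0.02),\qquad
q^\theta=\Big(\frac{1-2\theta}3,\ \theta,\ \frac12+\theta,\ \frac{1-8\theta}6\Big).
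\]
Take $D=3$ and $v(u)=\min\{4u,4+2u\}$. The maps $\psi_3=(3,0,2,0)$ and $\psi_2=(3,2,0,0)$ have means $2$ and $1$ under every $q^\theta$. Also $\E_p[v(\psi_3)]=9$ and $\E_p[v(\psi_2)]=7$. Thus $\cC v(3)\ge10$ and $\cC v(2)\ge8$.

The function $v(u)-\lambda u$ is maximized at $u=3$ for $\lambda\le2$, at $u=2$ for $2\le\lambda\le4$, and at $u=0$ for $\lambda\ge4$. Table~\ref{tab} lists the resulting maximizers for $\lambda=sq^\theta(x)/p(x)$.

\begin{table}[h]
\centering
\caption{Least favorable distributions. The ratios are rounded to two decimals.}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
$s$ & $\theta$ & $sq^\theta(x)/p(x)$, $x=0,1,2,3$ & pointwise maximizer\\\hline
$3/2$ & $0.08$ & $0.62,\ 4.80,\ 3.16,\ 4.50$ & $\psi_3$\\\hline
$2$ & $0.05$ & $0.88,\ 4,\ 4,\ 10$ & $\psi_3$ and $\psi_2$\\\hline
$174/55$ & $0.02$ & $1.49,\ 2.53,\ 5.98,\ 22.15$ & $\psi_2$\\\hline
$4$ & $0.02$ & $1.88,\ 3.20,\ 7.56,\ 28$ & $\psi_2$\\\hline
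\end{tabular}
\end{table}

For every $\theta$ we have $F_s(p,q^\theta)\ge\max\{9-2s,7-s\}$, and equality holds in each row. So each row solves (\ref{lfd}). By the duality formula (\ref{dual}) in the Appendix, the second and fourth rows give $\cC v(y)\le\min\{4+2y,4y\}$. Hence $\cT v=v$ and $V(10)=3$. In the same way, the first row shows that $a=3/2$ is a supergradient of $\cC v$ at $3$.

Now apply Theorem~\ref{thm:cusum}, which compares $ae^{W_t}$ with $v(1)=4$. If $\xi_1=1$, then $ae^{W_1}=4.8$, so every minimax procedure stops at once. If $(\xi_1,\xi_2)=(2,1)$, the successive values are $174/55$ and about $2.53$, so no minimax procedure has stopped by time $2$.

A procedure that starts a copy of the same one-sided test at every time cannot behave this way, because the copy started at time $2$ would raise the alarm. Therefore no CUSUM with a fixed score, no mixture CUSUM and no generalized likelihood ratio CUSUM is minimax here.

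\section{Conclusions and future work}

We have solved the robust Lorden problem exactly for distributions that may vary within convex classes. When one least favorable pair is not enough, a one-parameter family of pairs takes its place, and the CUSUM recursion is otherwise unchanged. We have not treated classes without a dominating measure, such as Wasserstein balls, or Pollak's criterion. The complexity of solving (\ref{lfd}) for Gaussian mixtures in high dimension also remains to be studied.

\appendices
\section{}

This appendix contains the proofs. After replacing $m$ by an equivalent measure, we may assume that it is a probability measure. We use three standard facts.
\begin{enumerate}
\item[(F1)] Let $f$ be upper semicontinuous on a closed subset of $Y\times Z$, with $Y$ metrizable and $Z$ compact metrizable. Then $y\mapsto\max_zf(y,z)$ is upper semicontinuous, and the maximum is attained by a Borel function of $y$ \cite[Prop.~7.33]{bs}.
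\item[(F2)] Let $Z$ be compact and convex, and let $Y$ be convex. If $f$ is concave and upper semicontinuous in $z$ and convex in $y$, then $\max_z\inf_yf=\inf_y\max_zf$ \cite{fan}.
\item[(F3)] For a known pair $(p,q)$ whose log-likelihood ratio is non-arithmetic and square integrable under both laws, the optimal delay is $(\log\gamma)/\KL(q\|p)+O(1)$; see \cite{moustakides} and \cite[Ch.~8]{tnb}.
\end{enumerate}
A Borel family of elements of $L^1(m)$, or of $\Psi$ with its weak topology, has a version that is jointly measurable in the index and in $x$. To obtain it, take the upper limit of the conditional expectations along refining finite partitions that generate the $\sigma$-field.

\begin{lemma}\label{lem:op}
Let $v\in\cV$, and define $w$ and $F_s$ from $v$ as above. The maximum in (\ref{C}) is attained by a jointly measurable $\psi_y(x)$. The function $\cC v$ is continuous, concave and nondecreasing, and it equals $1+v(D)$ for $y\ge D+1$. Formula (\ref{T}) holds. The operator $\cT$ maps $\cV$ to $\cV$, is monotone, and is nonexpansive in the supremum norm. For $s\ge0$,
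\begin{equation}\label{dual}
G(s):=\max_{y\ge1}\{\cC v(y)-sy\}=1-s+\inf_{p,q}F_s(p,q).
\end{equation}
\end{lemma}

\begin{proof}
In the weak topology of $L^2(m)$, the convex set $\Psi$ is compact and metrizable. The maps $\psi\mapsto\E_p[v(\psi)]$ and $\psi\mapsto\E_q[\psi]$ are norm continuous on $\Psi$ by dominated convergence. The first is concave, hence weakly upper semicontinuous. The second is affine, hence weakly continuous.

So the objective of (\ref{C}) is concave and upper semicontinuous, and the feasible pairs $(y,\psi)$ form a closed convex set containing every $(y,0)$. By (F1), $\psi_y$ exists and $\cC v$ is upper semicontinuous. It is also concave and nondecreasing, and therefore continuous. For $y\ge D+1$ the map $\psi\equiv D$ is feasible and optimal.

By the choice of $y^\circ$, the right side of (\ref{T}) dominates $\cC v$ on $[1,D]$. It lies below every concave majorant that vanishes at $0$. It is concave because, if $y^\circ<D$, the right derivative of $\cC v$ at $y^\circ$ is at most $\cC v(y^\circ)/y^\circ$. This proves (\ref{T}) and $\cT v\in\cV$. Monotonicity is clear. If $\|v-v'\|_\infty=\eta$, then $\cT v'(u)+\eta(u\wedge1)$ is a concave majorant of $\cC v$ that vanishes at $0$, so $\cT$ is nonexpansive.

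For a given $\psi$, the best $y$ in (\ref{dual}) is $1+\sup_q\E_q[\psi]$. Therefore
\[
G(s)=1-s+\max_\psi\inf_{p,q}\int\big(v(\psi)p-s\psi q\big)\,dm .
\]
Exchange the maximum and the infimum by (F2), and then maximize the integrand pointwise. Where $p>0$, take the largest maximizer, which is a monotone and hence measurable function of $q/p$. Where $p=0$, take $\psi=0$. The resulting integral is $F_s(p,q)$.
\end{proof}

\begin{lemma}\label{lem:fix}
The operator $\cT$ has a unique fixed point in $\cV$, and Theorem~\ref{thm:exact}(i) holds.
\end{lemma}

\begin{proof}
The functions $v_n=\cT^n0$ increase with $n$. Each is linear on $[0,1]$, and so is Lipschitz with constant $\gamma_n=v_n(D)$. We claim that $\gamma_n$ is bounded.

Otherwise $f_n=v_n/\gamma_n$ converges uniformly along a subsequence to some $f\in\cV$ with $f(D)=1$. Let $u^*=\min\{u:f(u)=1\}$, which is positive. By $v_n\le\cT v_n$ and (\ref{T}), there are $y_n\ge u^*$ and $\psi^{(n)}\in\Psi$ such that
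\[
f_n(u^*)\le\frac{u^*}{y_n}\Big(\frac1{\gamma_n}+\E_{p^\circ}[f_n(\psi^{(n)})]\Big),\qquad \E_{q^\circ}[\psi^{(n)}]\le y_n-1 .
\]
Since $f_n(u^*)\to1$ and $f_n\le1$, we get $y_n\to u^*$ and $\E_{p^\circ}[f(\psi^{(n)})]\to1$. Thus $(u^*-\psi^{(n)})^+\to0$ in $p^\circ$-probability, and hence in $q^\circ$-probability. This gives $\liminf\E_{q^\circ}[\psi^{(n)}]\ge u^*$, which contradicts $y_n-1\to u^*-1$.

The $v_n$ therefore converge uniformly, and the limit is a fixed point because $\cT$ is nonexpansive. Now let $v$ be any fixed point, and put $\gamma=v(D)=\cC v(D)\ge1$. For $\theta\in[0,1]$ we have $\cC(\theta v)=1-\theta+\theta\,\cC v$, and $\cC v\le\gamma$ on $[1,D]$. Hence
\begin{equation}\label{theta}
\cT(\theta v)\ge\big(\theta+(1-\theta)/\gamma\big)v .
\end{equation}
Induction gives $(1-(1-1/\gamma)^n)v\le v_n\le v$. So $v=\lim v_n$, which proves uniqueness.
\end{proof}

\begin{lemma}[Achievability]\label{lem:ach}
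If $f\in\cV$ and $f\le\cT f$, then $\WDD(T_f)\le D$ and $\ARL(T_f)\ge f(D)$.
\end{lemma}

\begin{proof}
Write $T=T_f$. On $\{T>t\}$, given $\cF_t$ and $\xi_{t+1}$, the procedure continues with probability $U_{t+1}/Y_{t+1}$. Under a law in $\mathfrak P_k$, for $t\ge k-1$ and on $\{T>t\}$,
\[
\E[Y_{t+1}\mathbf 1_{\{T>t+1\}}\mid\cF_t]=\E[U_{t+1}\mid\cF_t]\le Y_t-1 .
\]
Summing gives $\sum_{t\ge k-1}\PP(T>t\mid\cF_{k-1})\le Y_{k-1}\le D$, which is the delay bound.

Let $\bar f=\cT f$. By (\ref{T}), $\bar f(Y_t)=\cC f(Y_t)$ and $\bar f(U_t)=(U_t/Y_t)\bar f(Y_t)$. Under a law in $\mathfrak P_\infty$, on $\{T>t\}$,
\[
\E[\bar f(Y_{t+1})\mathbf 1_{\{T>t+1\}}\mid\cF_t]=\E[\bar f(U_{t+1})\mid\cF_t]\ge\E[f(U_{t+1})\mid\cF_t]\ge\bar f(Y_t)-1 .
\]
Hence $\bar f(D)\le\E[T\wedge n]+\bar f(D)\PP(T>n)$. If $\E[T]<\infty$, the last term tends to $0$. In either case $\E[T]\ge\bar f(D)\ge f(D)$.
\end{proof}

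For the converse we construct laws that are unfavorable to all procedures at once. Let $v$ be the fixed point, and put $\gamma=\Gamma(D)$ and $B=v(1)$. The supergradient inequality at the points $D+1$ and $1$ gives
\begin{equation}\label{a}
1\le a\le\gamma/(D-1).
\end{equation}
Let $g(\lambda)=\max_{1\le y\le D}\{\cC v(y)-\lambda y\}$. This function is strictly decreasing. By (\ref{T}) and $v=\cT v$, we have $w=g^+$ and $g(B)=0$. Write $g^-=w-g\ge0$.

If $\lambda\ge a$, the maximum defining $G(\lambda)$ is attained in $[1,D]$. If $\lambda\le a$, the maximum defining $g(\lambda)$ is attained at $D$. Both statements follow from $\cC v(y)\le\gamma+a(y-D)$. Thus
\begin{equation}\label{g}
g(\lambda)=G(\lambda\vee a)+D(a-\lambda)^+ .
\end{equation}

Let $\eta\in[0,1)$, and let $(p_s,q_s)_{s\ge a}$ be a measurable family with $F_s(p_s,q_s)\le\inf F_s+\eta$. For $\eta>0$ a piecewise constant family exists, because $F_s(p,q)$ is $D$-Lipschitz in $s$ for every pair. Put $\lambda_0=0$ and
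\[
s_t=\lambda_t\vee a,\qquad\delta_t=s_t-\lambda_t,\qquad
L_{t+1}=\frac{q_{s_t}(\xi_{t+1})}{p_{s_t}(\xi_{t+1})},\qquad\lambda_{t+1}=s_tL_{t+1},
\]
with $L_{t+1}=0$ when the denominator vanishes. Let $\PP^*_k\in\mathfrak P_k$ be the law under which $\xi_t$ has conditional density $p_{s_{t-1}}$ for $t<k$ and $q_{s_{t-1}}$ for $t\ge k$.

\begin{lemma}[Converse]\label{lem:conv}
Suppose that $\E_k^*[(T-k+1)^+\mid\cF_{k-1}]\le D'$ almost surely for every finite $k$. Then for $n\ge1$ and $\tau=T\wedge n$,
\begin{equation}\label{key}
\E_\infty^*\Big[(1-\eta)\tau+w(\lambda_\tau)+\sum_{t=0}^{\tau-1}g^-(\lambda_t)\Big]\le\gamma+(D'-D)\,\E_\infty^*\Big[\sum_{t=0}^{\tau-1}\delta_t\Big].
\end{equation}
\end{lemma}

\begin{proof}
From $s_t=s_{t-1}L_t+\delta_t$ we get $s_t=\sum_{j=0}^t\delta_jL_{j+1}\cdots L_t$. The laws $\PP^*_{j+1}$ and $\PP^*_\infty$ agree on $\cF_j$. A change of measure gives, $\PP^*_\infty$-almost surely,
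\[
\sum_{t\ge j}\E^*_\infty[L_{j+1}\cdots L_t\mathbf 1_{\{T>t\}}\mid\cF_j]\le\sum_{t\ge j}\PP^*_{j+1}(T>t\mid\cF_j)\le D'\mathbf 1_{\{T>j\}} .
\]
Multiply by $\delta_j$, sum over $j<n$ and take expectations. This yields
\begin{equation}\label{weights}
\E^*_\infty\Big[\sum_{t<\tau}s_t\Big]\le D'\,\E^*_\infty\Big[\sum_{t<\tau}\delta_t\Big].
\end{equation}
By (\ref{dual}) and (\ref{g}),
\begin{align*}
\E^*_\infty[w(\lambda_{t+1})\mid\cF_t]=F_{s_t}(p_{s_t},q_{s_t})&\le G(s_t)-1+s_t+\eta\\
&=w(\lambda_t)-g^-(\lambda_t)-(1-\eta)+s_t-D\delta_t .
\end{align*}
All terms are integrable, since $w$ and $\delta_t$ are bounded, $g^-(\lambda)\le\lambda$ and $\E^*_\infty[s_t]\le a(t+1)$. Sum over $t<\tau$, and use $w(0)=\gamma$ and (\ref{weights}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Lemma~\ref{lem:fix} gives existence, uniqueness and (i). Let $\WDD(T)\le D'$. Since $\delta_0=a$ and $0\le\delta_t\le a$, we have $1\le\sum_{t<\tau}\delta_t\le a\tau$. Insert these bounds in (\ref{key}), and let $n\to\infty$ and then $\eta\downarrow0$. We obtain
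\begin{align}
\ARL(T)&\le\Gamma(D)-(D-D')&&\text{if }D'\le D,\label{low}\\
\big(1-a(D'-D)\big)\ARL(T)&\le\Gamma(D)&&\text{if }D\le D'<D+1/a.\label{high}
\end{align}
Lemma~\ref{lem:ach} and (\ref{low}) give (iii).

Now take for $T$ the procedure associated with the fixed point for the target $D'>1$. By (\ref{low}), $\Gamma$ is strictly increasing and unbounded. By (\ref{high}) and (\ref{a}),
\[
\Gamma(D')-\Gamma(D)\le a(D'-D)\Gamma(D')\le\frac{(D'-D)\,\Gamma(D')^2}{D-1}\qquad(D'>D),
\]
where the first inequality is trivial if $a(D'-D)\ge1$. So $\Gamma$ is locally Lipschitz.

Finally, $v(u)\le\Gamma(D)(u\wedge1)$, so $1\le\Gamma(D)\le1+\Gamma(D)\,\E_{p^\circ}[\psi_D\wedge1]$. As $D\downarrow1$ we have $\E_{q^\circ}[\psi_D]\le D-1\to0$, and absolute continuity gives $\E_{p^\circ}[\psi_D\wedge1]\to0$. Hence $\Gamma(D)\to1$, which completes (ii).
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:grid}]
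For $y\in[y_j,y_{j+1}]$, monotonicity and concavity give $\cC f(y)\le\cT_hf(y_{j+1})\le(1+h)\cT_hf(y)$. So $(1-h)\cT f\le\cT_hf\le\cT f$. The iterates $f_n=\cT_h^n0$ increase, so $f_n\le\cT f_n$ and Lemma~\ref{lem:ach} applies. By (\ref{theta}), $f_n\ge\theta_nv$ with $\theta_0=0$ and $1-\theta_{n+1}\le(1-1/\gamma)(1-\theta_n)+h$. Thus $1-\theta_n\le e^{-n/\gamma}+h\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cusum}]
Since $B\le\gamma$ and $a\ge1$, we have $b\le\log\gamma$. Use the given family with $\eta=0$, so that $\lambda_t=ae^{W_t}$ for $t\ge1$. If $T$ is minimax, then (\ref{key}) holds with $D'=D$. Hence $\E_\infty^*[T]\le\gamma$, and Fatou's lemma gives
\[
\E^*_\infty[T]+\E^*_\infty\Big[w(\lambda_T)+\sum_{t<T}g^-(\lambda_t)\Big]\le\gamma .
\]
But $\E^*_\infty[T]\ge\ARL(T)\ge\gamma$, so the second expectation vanishes. Now $w(\lambda)>0$ for $\lambda<B$, and $g^-(\lambda)>0$ for $\lambda>B$. The events $\{T=t,\ W_t<b\}$ and $\{T>t,\ W_t>b\}$, $t\ge1$, are therefore $\PP^*_\infty$-null. They belong to $\cF_t$, on which $\PP^*_\infty$ dominates every law in every $\mathfrak P_k$ because the $p_s$ are positive. This proves the two bounds. If the level sets are null, then $W_t=b$ has probability zero, and the bounds agree.

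For $L^1$-compact classes, (F1) provides the family of solutions, because
\[
|F_s(p,q)-F_{s'}(p',q')|\le\gamma\|p-p'\|_1+D\|sq-s'q'\|_1 .
\]
A compact Gaussian class is the image of a weakly compact set of mixing distributions. The map is continuous into $L^1$ by Scheff\'e's lemma, so the class is compact. Its members have positive, real analytic Lebesgue densities. If the classes are disjoint, each $q/p$ is analytic and nonconstant, so its level sets are null.
\end{proof}

The explicit delay bounds follow by comparing the minimax procedure with $S_\ell$. The ARL argument in the next lemma is standard (see \cite{shin}), and its last part uses the variable drift argument of \cite{kuw}.

\begin{lemma}\label{lem:score}
If $\E_p[e^\ell]\le1$ for all $p$, then $\ARL(S_\ell)\ge\gamma$, and so $V(\gamma)\le\WDD(S_\ell)$. In addition:
\begin{enumerate}
\item[(a)] if $\E_q[e^{-\ell}]\le e^{-r}<1$ for all $q$, then $\WDD(S_\ell)\le1+(1+\log\gamma)/r$;
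\item[(b)] if $\E_q[\ell]\ge r>0$ and $\E_q[|\ell|^3]\le M$ for all $q$, then $\WDD(S_\ell)\le(\log\gamma+3\sqrt{2M/r})/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R_0=0$ and $R_t=(1+R_{t-1})e^{\ell(\xi_t)}$. Under every law in $\mathfrak P_\infty$, $R_t-t$ is a supermartingale, and $R_t\ge\gamma$ at $t=S_\ell$. So $\gamma\PP(S_\ell\le n)\le\E[S_\ell\wedge n]$, which gives $\E[S_\ell]\ge\gamma$.

Fix a law in $\mathfrak P_k$ and condition on $\cF_{k-1}$. Let $Z_n=\sum_{i=k}^{k+n-1}\ell(\xi_i)$ and $N=\inf\{n:Z_n\ge\log\gamma\}$. Then $(S_\ell-k+1)^+\le N$. In case (a), Markov's inequality gives $\PP(N>n)\le\min\{1,\gamma e^{-nr}\}$. Summing over $n\ge0$ and comparing with an integral gives the bound.

In case (b), $\E_q[\ell\wedge x]\ge j(x):=r-M/x^2$ for $x>0$. Put $c=\sqrt{2M/r}$, so that $j\ge r/2$ on $[c,\infty)$. The function $H(x)=\int_0^xdz/j(z\vee c)$ is nonnegative and concave. Let $x_n=(\log\gamma+c-Z_n)^+$. On $\{N>n\}$ we have $x_n>c$ and $x_{n+1}=x_n-(\ell(\xi_{k+n})\wedge x_n)$. By the tangent line inequality, the conditional mean of $H(x_{n+1})$ is then at most $H(x_n)-1$. Hence
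\[
\E[N]\le H(\log\gamma+c)\le\frac{2c}r+\frac{\log\gamma}r+\int_c^\infty\frac{2M}{r^2z^2}\,dz=\frac{\log\gamma+3c}r .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edd}]
For (i), apply Lemma~\ref{lem:score}(a) to $\ell=-\phi-\log\epsilon$, with $r=2\log(1/\epsilon)$.

For (ii), compactness and lower semicontinuity give a minimizing pair $(p^*,q^*)$, and $K>0$ because the classes are disjoint. The logarithms of all Lebesgue densities in the two classes are bounded in absolute value by a constant times $1+\|x\|^2$. So all divergences below are finite, and $\ell=\log(q^*/p^*)$ has uniformly bounded third moments.

Since $q^*$ minimizes $\KL(\cdot\|p^*)$ on a convex set, $\KL(q\|p^*)\ge\KL(q\|q^*)+K$ \cite{csiszar}. This says that $\E_q[\ell]\ge K$. The optimality of $p^*$ gives $\E_{q^*}[\eta^{-1}\log(1-\eta+\eta p/p^*)]\le0$ for $0<\eta\le1/2$. The integrand is at least $-2$, so Fatou's lemma as $\eta\downarrow0$ gives $\E_p[e^\ell]=\E_{q^*}[p/p^*]\le1$. Lemma~\ref{lem:score}(b) now gives the upper bound. The lower bound is (F3) for $(p^*,q^*)$, whose likelihood ratio has no atoms.
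\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Let $(p^*,q^*)$ be the stated pair. Then $\ell=\log(q^*/p^*)$ is affine with gradient $h=\Sigma^{-1}(\mu_1^*-\mu_0^*)$. The optimality conditions for the closest pair give $h^T\mu\le h^T\mu_0^*$ on $\cM_0$ and $h^T\mu\ge h^T\mu_1^*$ on $\cM_1$. So $\ell(\xi)$ is stochastically largest within $\cP_0$ under $p^*$, and stochastically smallest within $\cP_1$ under $q^*$. This is the JSB condition.

Let $\psi(x)$ be the largest maximizer of $v(u)-se^{\ell(x)}u$. It is a nonincreasing function of $\ell(x)$. Therefore, for all $p$ and $q$,
\[
F_s(p,q)\ge\E_p[v(\psi)]-s\E_q[\psi]\ge\E_{p^*}[v(\psi)]-s\E_{q^*}[\psi]=F_s(p^*,q^*).
\]
Theorem~\ref{thm:cusum} applies, since the level sets of $\ell$ are hyperplanes. The laws $\PP_k^*$ now have fixed parameters. Lemma~\ref{lem:conv} thus shows that even for the known pair $(p^*,q^*)$, no procedure with ARL at least $\Gamma(D)$ has delay below $D$. Hence $V$ and $V_{\rm fix}$ both equal the optimal delay for that pair, and (F3) gives the expansion.
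\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Jensen's operator inequality \cite{hp} states that $f(A^TXA+C^TYC)\succeq A^Tf(X)A+C^Tf(Y)C$ for operator concave $f$ when $A^TA+C^TC=I$. Taking $f=\log$ and $Y=I$ gives
\begin{equation}\label{jensen}
\log(AXA+I-A^2)\succeq A(\log X)A\qquad(X\succ0,\ 0\prec A\preceq I).
\end{equation}
Expanding the traces in an eigenbasis of $\Omega$ shows that the objective of (\ref{J}) tends to $-\infty$ when an eigenvalue tends to $0$ or $\infty$. So the maximum is attained.

\emph{Moments of the score.} Let $\xi\sim\cN(0,\Theta_0)$ with $\Theta_0\in\cU_0$, and put $A=\Theta_0^{1/2}$. Taking the trace in (\ref{jensen}) gives
\[
\E\big[e^{\xi^T(I-\Omega)\xi/2}\big]=\det(A\Omega A+I-A^2)^{-1/2}\le e^{-\Tr(\Theta_0\log\Omega)/2}.
\]
Hence $\E_p[e^\ell]\le1$ for all $p$. Also $\E_q[\ell]\ge J$ for all $q$, by (\ref{J}). The inequality $\E_q[\ell]\le\KL(q\|p)+\log\E_p[e^\ell]$ gives $J\le K$, and $K\le K_{\rm fix}$ is immediate.

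\emph{Lower bound on $J$.} By (F2), the minimum over $(\Theta_0,\Theta_1)$ in (\ref{J}) may be taken outside the supremum over $\Omega$. For a fixed pair, put $A=(\rho\Theta_0)^{-1/2}\preceq I$ and $X=\Theta_0^{1/2}\Theta_1^{-1}\Theta_0^{1/2}$, and choose
\[
\Omega'=AXA+I-A^2=I+\rho^{-1}(\Theta_1^{-1}-\Theta_0^{-1})\succ0 .
\]
Then $\Tr(\Theta_1(I-\Omega'))=\rho^{-1}(\Tr(\Theta_0^{-1}\Theta_1)-d)$. By (\ref{jensen}),
\[
\Tr(\Theta_0\log\Omega')\ge\rho^{-1}\Tr\log X=-\rho^{-1}\log\det(\Theta_0^{-1}\Theta_1).
\]
Half the sum of the two traces is therefore at least $\rho^{-1}\KL(\cN(0,\Theta_1)\|\cN(0,\Theta_0))$. Thus $J\ge K_{\rm fix}/\rho>0$. Since $\cU_1$ is compact, Lemma~\ref{lem:score}(b) gives the claims on ARL and delay.

\emph{Sharpness.} The divergences are unchanged by rescaling, so we may use the normalization $I\preceq\Theta\preceq\rho I$. Let
\[
\cU_0=\{\Theta\succeq I:\Tr(\Theta-I)\le\rho-1\},\qquad\cU_1=\{\sigma I\},\quad\sigma>\rho .
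\]
On $\cU_0$ we have $\Tr\Theta^{-1}\ge d^2/(d+\rho-1)$ and $\det\Theta\ge1$. Hence
\[
2K_{\rm fix}\ge\frac{\sigma d^2}{d+\rho-1}-d-d\log\sigma .
\]
Let $p\in\cP_0$ be the Lebesgue density of the mixture of $\cN(0,I+(\rho-1)zz^T)$ over a uniformly distributed unit vector $z$. Fix $\eta\in(0,1)$. The event $(z^Tx)^2\ge(1-\eta)\|x\|^2$ has a positive probability that does not depend on $x\ne0$. Restricting the mixture to this event gives
\[
-\log p(x)\le\tfrac12(\rho^{-1}+\eta)\|x\|^2+c,
\]
where $c$ depends only on $d$, $\rho$ and $\eta$. The differential entropy of $\cN(0,\sigma I)$ is positive, so $2K\le(\rho^{-1}+\eta)\sigma d+2c$. Letting $\sigma\to\infty$ and then $\eta\downarrow0$ yields
\[
\liminf_{\sigma\to\infty}\frac{K_{\rm fix}}K\ge\frac{\rho d}{d+\rho-1}.
\]
The right side tends to $\rho$ as $d\to\infty$.
\end{proof}

\end{document}
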